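# No Dimension-Free Stability for Greedy Orthogonal Representations of Continuous Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of brain networks can be summarized by greedily choosing orthonormal functions $\xi_k$ and projecting each network onto the kernels $\xi_k\otimes\xi_k$. Consagra, Cole, Qiu and Zhang proved that the rank-$K$ error is $O(1/K)$ when the population is diagonal in a common orthonormal system and satisfies summability conditions. Their implementation searches only within a spline space that retains most of the variance. We show that the guarantee does not survive this step. There is an absolute constant $c_*>0$ such that, for every $\varepsilon>0$ and every sufficiently large finite-dimensional space of continuous functions, some exactly diagonal population has two properties. The space contains an orthonormal system that explains a fraction $1-\varepsilon$ of the variance. Yet unpenalized greedy selection with exact orthogonality leaves a fraction $c_*$ unexplained at every rank, even with global maximizers and unlimited data. The example has strongly correlated scores, and $c_*$ is not computed. We also show that the failure is never total: if some orthonormal system explains a fraction $\pi$, then greedy selection explains at least $\pi^2/192$.

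## 1 Introduction

The *continuous connectivity* model describes a brain network by a symmetric kernel on the cortical surface, and a population of brains by a random kernel. Because these objects are very large, analysis begins with dimension reduction. Consagra et al. (2023) construct orthonormal functions one at a time, each chosen so that $\xi_k\otimes\xi_k$ explains as much variance as possible. Related decompositions of discrete networks appear in Zhang et al. (2019) and Weylandt and Michailidis (2022).

The theory for this procedure differs from its practice in two respects. First, the error bound of Consagra et al. assumes that one orthonormal system diagonalizes every subject, which can hold only approximately. Second, their algorithm searches a finite-dimensional *marginal space* of splines, chosen by the share of variance that it retains. Both differences would be harmless if a small departure from diagonality caused a small error. The ordinary orthogonal greedy algorithm has this property (Barron et al., 2008), and Consagra et al. point to that work when they suggest weakening their assumption.

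Earlier results do not settle the question. Kolda (2003) showed that the Eckart–Young theorem fails for orthogonal tensor decompositions. Mu et al. (2015, 2017) proved that greedy deflation is stable for fully symmetric, orthogonally decomposable tensors. They require noise that is small relative to the weakest component, and they drop or relax the orthogonality constraints. Li et al. (2022) also relax orthogonality in sequential joint diagonalization, out of concern that errors accumulate. He and Kressner (2022) give a gap-free bound for a randomized method, with a factor polynomial in the dimension. We know of no earlier example in which the optimal relative error tends to zero while that of this greedy procedure does not. Our contributions are as follows.

1. We construct exactly diagonal populations for which an arbitrarily mild marginal truncation costs the greedy procedure a fixed share of the variance, at every rank.
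2. We deduce that, even without truncation, the orthogonally constrained procedure satisfies no oracle inequality with a dimension-free modulus, however weak.
3. We prove a dimension-free lower bound on the variance that it explains. The size of the failure is therefore sharp up to the value of the constant.

One step of the construction adapts the idea behind the example of Kahan (1966) for pivoted factorizations. Another uses real mutually unbiased bases (Calderbank et al., 1997).

## 2 Framework for Greedy Reduced-Rank Modeling

This section fixes notation and recalls the existing guarantee.

Let $\Omega$ be the disjoint union of two 2-spheres. Let $U$ be a centered random symmetric kernel in $L^2(\Omega\times\Omega)$, and put
$$V=\mathbb E\|U\|^2,\qquad F(\xi)=\mathbb E\langle U,\xi\otimes\xi\rangle^2 .$$
An orthonormal set $\{\eta_k\}$ *explains* the variance $\sum_kF(\eta_k)$. Given a marginal space $\mathcal S\subseteq L^2(\Omega)$, a *greedy sequence* satisfies
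$$\xi_k\in\operatorname{argmax}\{F(\xi):\ \xi\in\mathcal S,\ \|\xi\|=1,\ \xi\perp\xi_1,\dots,\xi_{k-1}\}.\tag{1}$$
Its residual $R_K=U-\sum_{k\le K}\langle U,\xi_k\otimes\xi_k\rangle\,\xi_k\otimes\xi_k$ has
$$\mathbb E\|R_K\|^2=V-\sum_{k\le K}F(\xi_k).$$
The sample version replaces $\mathbb E$ by an average over $N$ independent subjects, with residuals $R_{K,i}$. It is the problem of Section 5.1 of Consagra et al. (2023), with exact integration and without the roughness penalty or the sparsity constraint.

Call $U$ *finitely diagonal* if it is a finite sum $\sum_jS_j\,\phi_j\otimes\phi_j$, with continuous orthonormal $\phi_j$ and bounded scores $S_j$. Adding a constant mean turns such a kernel into a positive intensity. It satisfies Assumptions S1–S3 of Consagra et al., so for $\mathcal S=L^2(\Omega)$ their Theorem 1 bounds the limiting sample error by a multiple of $1/(K+1)$.

## 3 Stability of the Reduced-Rank Representation

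This section states the results. All proofs are in Section S1 of the Supplementary Material.

### 3.1 Marginal Truncation

**Theorem 1.** *There is an absolute constant $c_*>0$ with the following property. For each $\varepsilon\in(0,1)$ there is an $M_0$ such that, for every space $\mathcal S$ of continuous functions with $M_0\le\dim\mathcal S<\infty$, some finitely diagonal $U$ with $V>0$ satisfies:*

1. *Some orthonormal set in $\mathcal S$ explains at least $(1-\varepsilon)V$.*
2. *Every greedy sequence in $\mathcal S$ has $\mathbb E\|R_K\|^2\ge c_*V$ for all $K\le\dim\mathcal S$.*
3. *With probability 1, the sample version has $\liminf_{N}\min_K N^{-1}\sum_i\|R_{K,i}\|^2\ge c_*V$.*

By part 1, projection onto $\mathcal S\otimes\mathcal S$ retains a fraction $1-\varepsilon$ of the variance. Hence no retention threshold below 100% protects the procedure. Part 1 also shows that the loss is due to greedy selection, since a good orthonormal system was available.

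### 3.2 Approximately Diagonal Populations

**Theorem 2.** *For every $\varepsilon>0$ there are a nonzero centered kernel $U'$ and a finitely diagonal $U$ with $\mathbb E\|U'-U\|^2\le\varepsilon\,\mathbb E\|U'\|^2$, such that every greedy sequence for $U'$ in $\mathcal S=L^2(\Omega)$ has*
$$\mathbb E\|R_K\|^2\ge \tfrac12c_*\,\mathbb E\|U'\|^2\qquad\text{for all }K.$$

Thus no bound of the form "a function of $\varepsilon$ that vanishes as $\varepsilon\to0$, plus a term that vanishes as $K\to\infty$" holds for the relative error of (1). A bound of that form underlies the interpolation argument of Barron et al. (2008).

### 3.3 A Dimension-Free Guarantee

**Theorem 3.** *Let $0<V<\infty$. If $K$ orthonormal functions in $\mathcal S$ explain $\pi V$, then the first $K$ terms of every greedy sequence in $\mathcal S$ explain at least $\pi^2V/192$.*

As $\pi\uparrow1$, the worst-case fraction explained by (1) therefore tends to a limit in $[1/192,\,1-c_*]$.

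## 4 Outline of the Construction

This section describes the mechanism informally.

Call a direction a *seed* if it has been excluded from the search. Later selections must be orthogonal to it, so it pushes them away from the true basis. The aim is to make seeds multiply faster than the component variances decay.

***Splitting.*** A seed close to a high-variance coordinate can break near-ties within two groups of almost perfectly correlated coordinates. The procedure then selects a mixture within each group, and both mixtures become seeds.

***Transport.*** A seed with a geometric profile moves along a chain of coordinates as they are selected. A tail of size $\tau$ takes over within $O(\log^3(1/\tau))$ steps, while the variance barely drops. Finitely many chains carry the two seeds into two almost uncorrelated subsystems.

***Iteration.*** Each generation doubles the number of seeds and reduces the variance scale by a factor of at most $3/2$. The last generation therefore holds a fixed share of the total variance, and the first seed holds a vanishing share.

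We carry out these steps for an idealized criterion in which unwanted interactions are absent. Mutually unbiased bases then turn it into the criterion $F$ of an actual population.

## 5 Conclusion and Future Directions

Exact diagonality in the error bound of Consagra et al. cannot be replaced by approximate diagonality, uniformly in the dimension, while (1) is used. This is a worst-case statement. The population depends on $\varepsilon$ and $\mathcal S$, its scores are strongly correlated, and its basis functions obey no uniform smoothness bound. We make no claim about observed connectomes, or about greedy selection without the orthogonality constraint. It remains to find the best value of $c_*$, and to decide whether the failure can occur when the covariance has bounded rank.

---

# Supplementary Material

## S1 Theory and Proofs

### S1.1 Selector Forms

**Definition S1.** Let $J$ be a finite set. Given Euclidean vectors $c_j$, called *loadings*, put $D(x)=\sum_{j\in J}x_j^2c_j$. A *selector form* of depth 0 on $\mathbb R^J$ is $|D(x)|^2$. A selector form of depth $L$ is
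$$f(x)=|D(x)|^2+\max_{r\le r_0}h_r(x_{J_r}),$$
where the sets $J_r\subseteq J$ are disjoint and the $h_r$ are selector forms of depth $L-1$. The *level* of coordinate $j$ is $\lambda_j=f(e_j)$.

Taking $D=0$ and $r_0=1$ shows that the depth can always be increased. By induction, $\sqrt f$ is a seminorm of the vector $(x_j^2)_j$. Hence
$$\sqrt{f(x)}\le\sqrt{f(x')}+\sqrt{f(x'')}\ \text{ if }x_j^2=x_j'^2+x_j''^2\text{ for all }j,\qquad f(x)\le\sum_jx_j^2\lambda_j\ \text{ if }|x|=1.\tag{S.1}$$

**Definition S2.** A *run* of $f$ in a subspace $H$ is a sequence $\xi_1,\dots,\xi_T$ in which $\xi_k$ maximizes $f$ on the unit sphere of $H_k=H\cap\{\xi_1,\dots,\xi_{k-1}\}^\perp$. Its *values* are the numbers $f(\xi_k)$. It is *complete* if $T=\dim H$. When $H=v^\perp$ for a unit vector $v$, we call $v$ the *seed*.

**Definition S3.** A selector form is *simple* if $f=\max_jf_j$, where $f_j(x)=|D(x)|^2+\theta_jx_j^4$ with *weights* $\theta_j\ge0$. A run of a simple form is *regular* if, at each step:

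- $\pm\xi_k$ are the only maximizers;
- exactly one index $j$, the *active* index, has $f_j(\xi_k)=f(\xi_k)$;
- the Hessian of this $f_j$ on the unit sphere of $H_k$ is negative definite at $\xi_k$.

A coordinate is *idle* if it is never active and its level is below every value of the run. A *gadget* consists of a simple form, a seed $v$, a complete regular run, and two idle coordinates on which $v$ is nonzero. These two coordinates are its *ports*.

**Proposition S1 (Substitution).** *Let $p$ be idle for a regular run with a seed. Replace $p$ by a set $X$ of coordinates with loading $c_p$, and identify $e_p$ with a unit vector $y\in\mathbb R^X$. Replace $\theta_px_p^4$ by a selector form $h(x_X)\le\theta_p|x_X|^4$. The sequence remains a run with the same values, and this also holds when two idle coordinates are replaced. If $h=\max_{j\in X}\theta_jx_j^4$, the run remains regular with the same active indices.*

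*Proof.* A feasible unit vector at step $k$ is $x=x'+x''$, with $x'\in H_k$ and $x''\in\mathbb R^X\cap y^\perp$. Since $|x_X|^2=x_p'^2+|x''|^2$, (S.1) gives
$$\sqrt{f^{\rm new}(x)}\le\sqrt{f(x')}+\sqrt{\lambda_p}\,|x''|^2 .$$
By regularity and $\lambda_p<f(\xi_k)$, the right side is at most $\sqrt{f(\xi_k)}$ minus a positive multiple of $\operatorname{dist}(x,\pm\xi_k)^2$. At $\xi_k$ the new term is at most the old inactive one, so the value and the active index are unchanged. A second replacement adds one more term of the same kind. ∎

### S1.2 Constructing the Gadgets

**Proposition S2 (Chain).** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $c$ be a loading, let $\theta\ge2\gamma$, and suppose $\lambda=|c|^2+\theta\le2$. Let $f$ be a simple form and $\omega$ a unit vector with*
$$f(\omega)\le\lambda-2\gamma,\qquad\langle c,D(\omega)\rangle\ge|c|^2-\theta+2\gamma .$$
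*Let $0<\tau\le1$. One can append a set $X$ of at most $C_\gamma\log^3(2/\tau)$ coordinates, with loading $c$ and weights at most $\theta$, and choose a unit vector $y\in\mathbb R^X$, so that*
$$(\mathbb R^X\oplus\mathbb R\omega)\cap(y+\tau\omega)^\perp$$
*has a complete regular run. Its active indices lie in $X$ and its values exceed $\lambda-\gamma$.*

*Proof.* Implied constants depend only on $\gamma$. Put
$$\kappa=(B\log(2/\tau))^{-2},\quad m=\lceil\kappa^{-3/2}\rceil,\quad \theta_j=\theta-B'\kappa^2j,\quad \tilde y_j=\kappa^{1/2}(1-\kappa)^{(j-1)/2}.$$
We choose $B'$ large and then $B$ large, both depending only on $\gamma$. In particular $\theta_j\ge\theta-\gamma/2$ for $j\le m$. Let $X=\{1,\dots,m\}$, and let $y$ be the normalization of $(\tilde y_j)_{j\le m}$.

We prove the following by induction on $l$. Before step $l$, the feasible space is the hyperplane of $\operatorname{span}(e_l,\dots,e_m,\omega_l)$ with normal $\sum_{j=l}^m\tilde y_je_j+a_l\omega_l$. Here $\omega_l$ is a unit vector in $\operatorname{span}(\omega,e_1,\dots,e_{l-1})$ whose coordinates in $X$ are $O(\sqrt\kappa)$, and
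$$a_l\ge(\tau/2)\exp\{-(1/2-\gamma/10)\kappa(l-1)\}.\tag{S.2}$$
This holds for $l=1$ with $\omega_1=\omega$.

*The normal.* Let $\nu$ be the unit normal and $w=\langle\nu,\omega_l\rangle^2$. Since $\kappa m\ge B\log(2/\tau)$, (S.2) gives $a_l\ge\kappa^{-1/2}e^{-\kappa m/2}\ge\tilde y_{m+1}/\kappa$. Also $\tilde y_l^2=\kappa\sum_{j=l}^m\tilde y_j^2+\tilde y_{m+1}^2$. Therefore
$$\nu_l^2\le\kappa(1-w)+\kappa^2,\qquad 0\le\nu_l^2-\nu_j^2\le2\kappa^2(j-l)\quad(l\le j\le m).\tag{S.3}$$

*The candidates.* The vector $\bar c=D(\omega_l)$ lies on the segment from $c$ to $D(\omega)$. So does $D(x)=c+\langle x,\omega_l\rangle^2(\bar c-c)$ for every feasible unit vector $x$. Every point of this segment has squared norm at most $\lambda-2\gamma$.

For $l\le j\le m$ and $\mu>0$, define the feasible vector
$$u_j(\mu)=e_j-\frac{\nu_j}{Q}\big(\nu+(\mu-1)\sqrt w\,\omega_l\big),\qquad Q=1+(\mu-1)w .$$
Let $\Phi_j$ be the maximum of $f_j$ on the feasible sphere. Testing the normalization of $u_j(1)$ gives $\Phi_j=|c|^2+\theta_j-O(\kappa)>\lambda-\gamma$. By (S.1), every index outside $\{l,\dots,m\}$ gives at most $\lambda-2\gamma+O(\kappa^2)$, so it cannot be active.

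At a maximizer $x$ of $f_j$, the Lagrange conditions provide an $\alpha$ with
$$(\Phi_j-\langle D(x),c\rangle)\,x_i=\alpha\nu_i\quad(i\ge l,\ i\ne j),\qquad(\Phi_j-\langle D(x),\bar c\rangle)\langle x,\omega_l\rangle=\alpha\sqrt w .$$
Both factors in parentheses lie in $[\gamma,4]$. Thus $x$ is proportional to $u_j(\mu)$, where $\mu\in[\gamma/4,4/\gamma]$ is the first factor divided by the second. It follows that $x=\pm e_j+O(\sqrt\kappa)$ and $D(x)=c+O(\kappa)$. Since $|c|^2-\langle c,\bar c\rangle\le\theta-2\gamma$,
$$\mu=\frac{\theta_j}{\theta_j+|c|^2-\langle c,\bar c\rangle}+O(\kappa)\ge\frac12+\frac\gamma8 .\tag{S.4}$$

*The active index.* With $s=\nu_j^2$, the vector $u=u_j(\mu)$ satisfies
$$\langle u,e_j\rangle=1-\frac sQ,\qquad\langle u,\omega_l\rangle^2=\frac{s\mu^2w}{Q^2},\qquad|u|^2=1-\frac{2s}Q+\frac{s(1+(\mu^2-1)w)}{Q^2}.$$
So $f_j(u/|u|)$ depends on $j$ only through $s$ and $\theta_j$. It is $O(1)$-Lipschitz in $s$, and its derivative in $\theta_j$ is at least $1/2$. Compare $u_l(\mu)$ with $u_j(\mu)$ at the $\mu$ that is optimal for $j$. By (S.3),
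$$\Phi_l-\Phi_j\ge(B'/2-O(1))\,\kappa^2(j-l)>0\qquad(j>l).$$
Hence $l$ is the only active index.

*Regularity.* Work on the unit sphere of $\operatorname{span}(e_l,\dots,e_m,\omega_l)$. The second derivative of $f_l$ at $e_l$ in a unit tangent direction $u$ is
$$-4\theta_l+4\langle u,\omega_l\rangle^2\langle c,\bar c-c\rangle\le-6\gamma .$$
The Hessian is Lipschitz, uniformly in $m$. It is therefore negative definite on a cap about $e_l$ whose radius depends only on $\gamma$. The feasible part of this cap is geodesically convex and contains every maximizer, up to sign. So the step is regular.

*The update.* The selected vector and $\nu$ span the same plane as $e_l-z\omega_l$ and $\nu$, where $z=(\mu-1)\nu_l\sqrt w/Q=O(\sqrt\kappa)$. The next feasible space thus has the stated form, with
$$\omega_{l+1}=\frac{\omega_l+ze_l}{\sqrt{1+z^2}},\qquad a_{l+1}=\frac{a_l+z\tilde y_l}{\sqrt{1+z^2}} .$$
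Using $z\tilde y_l/a_l=(\mu-1)\nu_l^2/Q$, we obtain
$$\log\frac{a_{l+1}}{a_l}=\nu_l^2\,\frac{(\mu-1)(Q+1)}{2Q^2}+O(\kappa^2).$$
If $\mu\ge1$, the main term is nonnegative. If $1/2\le\mu<1$, then $Q\le1$ and $Q^2\ge(1-w/2)^2\ge1-w$. By (S.3), the main term is then at least $-(1-\mu)\kappa-O(\kappa^2)$. In both cases (S.4) gives (S.2) for $l+1$. ∎

To attach a chain to a gadget, we need to know how the gadget responds to a new coordinate. Let $M_k$ be the diagonal matrix with entries
$$(M_k)_{jj}=\langle D(\xi_k),c_j\rangle+\theta_j\xi_{kj}^2\,\mathbb I\{j\text{ is active at step }k\},$$
so that $\nabla f(\xi_k)=4M_k\xi_k$. Let $c'$ be a loading with $|c'|^2$ below every value of the run. Its *response* $\chi(c')\in\mathbb R^J$ is the solution of
$$\langle v,\chi\rangle=1,\qquad\big\langle M_k\xi_k-\langle D(\xi_k),c'\rangle\xi_k,\ \chi\big\rangle=0\quad\text{for all }k.\tag{S.5}$$
By stationarity, $M_k\xi_k-f(\xi_k)\xi_k$ lies in $\operatorname{span}(v,\xi_1,\dots,\xi_{k-1})$. The system is therefore triangular in the basis $v,\xi_1,\xi_2,\dots$, with diagonal entries $1$ and $f(\xi_k)-\langle D(\xi_k),c'\rangle>0$. Hence $\chi$ is a well-defined rational function of $c'$. A port $p$ is never active, so
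$$\chi(c_p)=e_p/v_p .\tag{S.6}$$

**Proposition S3 (Moving a port).** *Let a gadget have ports $p,q$ with $\lambda_q<\lambda_p\le2$. Let $c'$ and $\theta'\ge0$ satisfy*
$$|c'|^2+\theta'<\lambda_p,\qquad\langle c_p,c'\rangle>|c_p|^2-\theta_p,\tag{S.7}$$
*and suppose that $\chi_p(c')\ne0$. Then there is a gadget with port $q$ unchanged and a second port $p'$ of loading $c'$ and weight $\theta'$. Its new coordinates have levels at most $\lambda_p$.*

*Proof.* Append the coordinate $p'$, and take the normalization of $v+\delta e_{p'}$ as seed. At $\delta=0$ the old run is still regular, by (S.1) and the inequalities $\lambda_{p'}<f(\xi_k)$ and $f_{p'}(\xi_k)\le f_p(\xi_k)<f(\xi_k)$.

Apply compactness and the implicit function theorem at each step in turn. For small $\delta$ this gives a regular run $\xi_k(\delta)$ of the same length, smooth in $(\delta,c')$, for which $p,q,p'$ are idle. One direction remains. Write its unit vector as
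$$\zeta=e_{p'}-\delta\chi+O(\delta^2),\qquad\chi\in\mathbb R^J.\tag{S.8}$$
The vector $\zeta$ is orthogonal to the seed, to $\xi_k(\delta)$, and to $M_k(\delta)\xi_k(\delta)$. Differentiating these relations at $\delta=0$ gives
$$\langle v,\chi\rangle=1,\qquad\dot\xi_{kp'}=\langle\xi_k,\chi\rangle,\qquad\langle D(\xi_k),c'\rangle\,\dot\xi_{kp'}=\langle M_k\xi_k,\chi\rangle .$$
So $\chi=\chi(c')$, and $\zeta_p\ne0$ for small $\delta>0$.

Write $\zeta=\zeta_pe_p+\zeta^\circ$, and set $\omega=-\operatorname{sign}(\zeta_p)\,\zeta^\circ/|\zeta^\circ|$ and $\tau=|\zeta_p|/|\zeta^\circ|$. As $\delta\to0$, we have $D(\omega)\to c'$ and $f(\omega)\to\lambda_{p'}$. The conditions (S.7) also force $\theta_p>0$. Proposition S2 therefore applies to the coordinates other than $p$, with $c=c_p$, $\theta=\theta_p$, and some $\gamma<\lambda_p-\max(\lambda_q,\lambda_{p'})$ that does not depend on small $\delta$.

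Substitute the resulting chain for $p$. By Proposition S1, the steps $\xi_k(\delta)$ remain regular. The space left after them is
$$(\mathbb R^X\cap y^\perp)\oplus\mathbb R\zeta=(\mathbb R^X\oplus\mathbb R\omega)\cap(y+\tau\omega)^\perp .$$
Proposition S2 completes the run, and $q$ and $p'$ stay idle. ∎

**Proposition S4 (Doubling).** *There are constants $C_1$ and $\beta_0\in(0,1/2)$ such that, for $0<\beta\le\beta_0$, some gadget has at most $C_1\log^3(1/\beta)$ coordinates, all levels at most $3/2$, and two ports of weight $1$ whose loadings have norm at most $\beta$.*

*Proof.* *Step 1: a first gadget.* On $\mathbb R^{\{0,1,2\}}$ take
$$c_0=(11/10,\,0),\qquad c_1,c_2=(24/25,\,\pm7/25),\qquad\theta_0=1/10,\qquad v\propto e_0+2\epsilon e_1+\epsilon e_2 .$$
Then $|c_1|=|c_2|=1$, $\lambda_0=1.31$, and $b:=\langle c_0,c_1\rangle-1=\langle c_0,c_2\rangle-1>0$.

Parametrize the unit circle of $v^\perp$ by $(x_1,x_2)\propto(\cos s,\sin s)$. In the $C^2$ norm,
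$$f_0=1-|c_1-c_2|^2\cos^2s\,\sin^2s+O(\epsilon^2).$$
For small $\epsilon>0$, its local maxima modulo $\pi$ are nondegenerate and lie at $s=O(\epsilon^2)$ and $s=\pi/2+O(\epsilon^2)$. Their values are $1+8b\epsilon^2+O(\epsilon^4)$ and $1+2b\epsilon^2+O(\epsilon^4)$. The first is $\xi_1$. The remaining vector $\xi_2$ lies at $s=\pi/2+O(\epsilon^2)$ and has value $1+2b\epsilon^2+O(\epsilon^4)>1$.

Both vectors have a nonzero coordinate $0$. Hence $|D|^2<f_0(\xi_k)$ on the whole unit sphere of $H_k$. Sufficiently small weights $\theta_1>\theta_2>0$ therefore give a gadget with ports $1$ and $2$.

*Step 2: shrinking the loadings.* Let $\ell_1>\ell_2>1$ be the port levels. Choose $\sigma\in(0,1)$ and a sequence $\ell_2>\ell_3>\dots>1+\sigma$. Suppose that the ports have levels $\ell_i,\ell_{i+1}$ and loadings of norm at most $1$. Their weights then exceed $\sigma$.

We move the port $p$ of higher level to loading $(1-s)c_p$ and level $\ell_{i+2}$. The conditions (S.7) hold for $s\in(\sigma/2,\sigma)$. By (S.6), the rational function $\chi_p((1-s)c_p)$ is nonzero at $s=0$, so it is nonzero for some $s$ in this interval. Proposition S3 applies. The two ports move alternately. After finitely many moves, both have squared loading norm below $1/4$ and weight above $3/4$.

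*Step 3: a port with zero loading.* Replace every loading $c_j$ by $(c_j,t)$. This adds $t^2$ to $f$ on the unit sphere, so the run is unchanged. It replaces $M_k$ by $M_k+t^2I$. By (S.5), $\chi(0)$ is rational in $t^2$ and tends to $v$ as $t\to\infty$. For the higher port $p$, it follows that $\chi_p(0)\ne0$ for some $t^2<1/10$.

Fix this $t$. All levels are below $3/2$, and both ports have squared loading norm below their weight. We may therefore move $p$ to loading $0$ and weight $1$. Nothing so far depends on $\beta$.

*Step 4: the other port.* Let $p$ now be the port of level greater than $1$. We move it to loading $\beta c_p$ and weight $1$. For small $\beta$, (S.7) holds with a fixed margin. The rational function $\chi_p(\beta c_p)$ is nonzero at $\beta=1$, by (S.6). Hence $|\chi_p(\beta c_p)|\ge\beta^k$ for some fixed $k\ge1$ and all small $\beta>0$.

The implicit function theorem at $(\delta,\beta)=(0,0)$ makes the proof of Proposition S3 uniform in small $\beta$, including (S.8) and the choice of $\gamma$. Taking $\delta=\beta^{k+1}$ gives
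$$\tau\ge\beta^{2k+1}-O(\beta^{2k+2})\ge\beta^{2k+2}.$$
The last chain thus has $O(\log^3(1/\beta))$ coordinates. ∎

**Proposition S5 (Iteration).** *There is a constant $C_0$ such that, for every $i\ge0$, some selector form has a seed and a complete run with*
$$\max_j\lambda_j\le(3/2)^i,\qquad W:=\sum_j\lambda_j\le C_02^i,\qquad\sum_kf(\xi_k)\le W-2^i .$$

*Proof.* Define the *deficit* of a run as $\sum_k\big(\sum_j\xi_{kj}^2\lambda_j-f(\xi_k)\big)$. Each term is nonnegative by (S.1), and the deficit is at most $W-\sum_kf(\xi_k)$.

Put $\Lambda_i=(3/2)^i$. Start with $f^{(0)}=(x_1^2-x_2^2)^2$ and seed $(1,1)/\sqrt2$. The complete run has deficit $1$.

To define $f^{(i)}$, take the gadget of Proposition S4 with $\beta_i=2^{-i}\beta_0$. At each port substitute $f^{(i-1)}/\Lambda_{i-1}$, with its seed as the vector $y$. Multiply the result by $\Lambda_{i-1}$. All levels are then at most $\Lambda_i$.

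By Proposition S1, the run of the gadget persists. It leaves the direct sum of the complements of the two substituted seeds. On the unit sphere of either copy, $f^{(i)}$ equals $f^{(i-1)}$ plus a constant. By (S.1), the maximum over a direct sum of subspaces of the two copies is attained in one of them. Merging the two runs in order of decreasing value therefore completes the run. The added constants cancel in the deficit, so the deficit at least doubles.

The dimensions and level sums satisfy
$$|J_i|\le2|J_{i-1}|+O(i^3),\qquad W_i\le2W_{i-1}+2\Lambda_{i-1}\beta_i^2|J_{i-1}|+O(i^3\Lambda_i).$$
Thus $|J_i|=O(2^i)$. The increments of $2^{-i}W_i$ are at most $O((3/8)^i+i^3(3/4)^i)$, which is summable. ∎

### S1.3 Proof of Theorem 1

A vector-valued quadratic map $A$ is *diagonal* if $A(X)=\sum_j\langle X,\phi_j\rangle^2d_j$ for an orthonormal basis $\{\phi_j\}$. We first replace a selector form by the squared norm of such a map.

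We use one published fact (Calderbank et al., 1997). If $n\ge16$ is a power of $4$, then $\mathbb R^n$ has $n/2+1$ orthonormal bases $\{g_{r,a}\}_{a\le n}$ with $|\langle g_{r,a},g_{r',a'}\rangle|=n^{-1/2}$ whenever $r\ne r'$.

**Proposition S6 (Lifting).** *Let $f$ be a selector form of depth $L$ on $\mathbb R^J$. For every sufficiently large power $n$ of $4$, with $d=n^L$, there is a quadratic map $A_f$ on $\mathbb R^J\otimes\mathbb R^d$ such that:*

1. *$A_f$ is diagonal in a basis of product vectors $e_j\otimes g$, and $|A_f(e_j\otimes g)|^2=\lambda_j$ on this basis.*
2. *For each $x$ there are a polynomial $f_*\le f$ with $f_*(x)=f(x)$ and an orthonormal basis $\{g\}$ of $\mathbb R^d$ such that, at every $x\otimes g$, the function $|A_f|^2$ has value $f(x)$ and gradient $\nabla f_*(x)\otimes g$.*
3. *For each subspace $H$, the maximum of $|A_f|^2$ on the unit sphere of $H\otimes\mathbb R^d$ is at most the maximum of $f$ on the unit sphere of $H$, plus $o(1)$ as $n\to\infty$.*

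*Proof.* For $X=\sum_je_j\otimes X_j$, write $D(X)=\sum_j|X_j|^2c_j$. At depth 0, take $A_f=D$.

At depth $L$, let $s_1,\dots,s_n$ be the unit vertices of a centered regular simplex. They satisfy $\sum_as_a=0$ and $|\sum_as_a\otimes y_a|^2\le\frac n{n-1}\sum_a|y_a|^2$. Let $X^{r,a}$ be the contraction of the last tensor factor of $X$ with $g_{r,a}$. Define
$$A_f(X)=\Big(D(X),\ \Big(\sum_as_a\otimes A_{h_r}(X^{r,a})\Big)_{r\le r_0}\Big),$$
where $A_{h_r}$ reads only the coordinates in $J_r$. We argue by induction on $L$.

*Part 1.* For $j\in J_r$, tensor the diagonalizing vectors of $A_{h_r}$ with the $g_{r,a}$. This is consistent because the $J_r$ are disjoint. For any other $j$, use any basis.

*Part 2.* Choose $r$ attaining the maximum at $x$. Let $X=x\otimes g'\otimes g_{r,a}$, where $g'$ belongs to the basis supplied for $h_r$. For $r'\ne r$, every $X^{r',a'}$ equals $\pm n^{-1/2}x\otimes g'$. Block $r'$ therefore vanishes at $X$, and so does the gradient of its squared norm. In block $r$, the terms with $a'\ne a$ vanish to second order. So $|A_f|^2$ agrees to first order at $X$ with $|D(X)|^2+|A_{h_r}(X^{r,a})|^2$, and the induction hypothesis applies.

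*Part 3.* Let $X\in H\otimes\mathbb R^d$ be a unit vector, and let $\Phi$ be the maximum of $f$ on the unit sphere of $H$. Call $(r,a)$ *heavy* if $|X^{r,a}|^2\ge n^{-1/4}$. There are at most $r_0n^{1/4}$ heavy pairs. The other pairs satisfy $\sum|X^{r,a}|^4\le r_0n^{-1/4}$.

The Gram matrix of the heavy vectors $g_{r,a}$ has norm at most $1/\alpha$, where $\alpha=(1+r_0n^{-1/4})^{-1}$. Hence there are vectors $k_b$ with
$$I=\alpha\sum_{\rm heavy}g_{r,a}g_{r,a}^\intercal+\sum_bk_bk_b^\intercal .$$
Let $X^b$ be the contraction of $X$ with $k_b$. Then $D(X)=\alpha\sum_{\rm heavy}D(X^{r,a})+\sum_bD(X^b)$, and $|X|^2$ splits in the same way. By the triangle inequality,
$$|A_f(X)|\le\alpha\sum_{\rm heavy}\big|(D,A_{h_r})(X^{r,a})\big|+\sum_b|D(X^b)|+o(1).$$
The map $(D,A_{h_r})$ is the lift of $|D|^2+h_r$, a selector form of depth $L-1$ that is at most $f$. By induction, each norm on the right is at most $\sqrt\Phi+o(1)$ times the squared norm of its argument. The total is at most $\sqrt\Phi+o(1)$. ∎

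**Proof of Theorem 1.** Take $f$, $v$ and $(\xi_k)$ from Proposition S5, and put $\Lambda=(3/2)^i$. Fix $t\in(0,1)$. We choose $i$ and $t$ at the end, in terms of $\varepsilon$ alone.

Fix disjoint closed intervals $I_k\subset(0,1/|J|)$ of positive length, one for each $\xi_k$, with $I_{k+1}$ to the left of $I_k$. Let $A=A_f$, and let $\varepsilon_n\to0$ be a positive bound on the errors in part 3 of Proposition S6 for all the spaces $H_k$.

*The search space.* For each $k$, part 2 of Proposition S6 supplies $d$ vectors $\xi_k\otimes g$, which we call group $k$. List the groups in order as $X_1,X_2,\dots$. This is an orthonormal basis of $v^\perp\otimes\mathbb R^d$. Since $\xi_k$ maximizes the corresponding $f_*$ on the unit sphere of $H_k$, each vector of group $k$ is stationary for $|A|^2$ on the unit sphere of $H_k\otimes\mathbb R^d$.

Choose $b_1>b_2>\cdots$, with $b_l\in I_k$ for $l$ in group $k$. Extend $\mathbb R^J\otimes\mathbb R^d$ to a Euclidean space $E$ by adjoining orthonormal vectors $z_l$. Define
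$$\tilde A\Big(X+\sum_l\alpha_lz_l\Big)=\Big(A(X),\ (\sqrt{b_l}\,\alpha_l^2)_l\Big),\qquad\iota X=\sqrt{1-t^2}\,X+t\sum_l\langle X,X_l\rangle z_l .$$
The map $\tilde A$ is diagonal, say with basis $\phi_j$ and coefficients $d_j$. We have
$$V:=\sum_j|d_j|^2=dW+\sum_lb_l\le d(W+1).$$
The map $\iota$ is an isometry from $v^\perp\otimes\mathbb R^d$ onto a subspace $E_0$, and
$$|\tilde A(\iota X)|^2=(1-t^2)^2|A(X)|^2+t^4\sum_lb_l\langle X,X_l\rangle^4.\tag{S.9}$$

*The greedy sequence.* We claim that, for large $n$, the greedy sequence of (S.9) is $X_1,X_2,\dots$, uniquely up to signs. Consider step $l_0$, in group $k$. A feasible unit vector $X$ lies in $H_k\otimes\mathbb R^d$. Let $l\ge l_0$ maximize $b_l\langle X,X_l\rangle^2$. This maximum bounds the sum in (S.9).

Suppose that $l$ is in a later group. Then $|A(X)|^2\le f(\xi_k)+\varepsilon_n$, while $b_{l_0}-b_l$ is bounded below independently of $n$. So $X$ is strictly worse than $X_{l_0}$ for large $n$.

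Otherwise, write $\pm X=\cos s\,X_l+\sin s\,Y$, with $0\le s\le\pi/2$ and $Y\in H_k\otimes\mathbb R^d$ a unit vector orthogonal to $X_l$. Along this great circle, $\varphi=|A|^2-f(\xi_k)$ is a trigonometric polynomial of degree 4 bounded by $\Lambda$. Its third derivative is therefore bounded independently of $n$. Moreover, $\varphi(0)=\varphi'(0)=0$ and $\varphi\le\varepsilon_n$.

Taylor's formula at $s=\varepsilon_n^{1/3}$ gives $\varphi''(0)\le O(\varepsilon_n^{1/3})$. Hence $\varphi(s)\le O(\varepsilon_n^{1/3})s^2$ for $s\le\varepsilon_n^{1/3}$. The same bound holds for larger $s$ because $\varphi\le\varepsilon_n$. For large $n$ and $s>0$, it is less than $t^4b_l\sin^2s$. So $X$ is strictly worse than $X_l$ unless $X=\pm X_l$, and $X_l$ is strictly worse than $X_{l_0}$ unless $l=l_0$. This proves the claim.

The greedy values sum to at most $d\sum_kf(\xi_k)+\sum_lb_l$. They fall short of $V$ by at least
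$$d\,2^i\ge V/(C_0+1).$$
Put $c_*=1/(C_0+1)$.

*A good orthonormal set.* Fix $j_0\in J$ and a reflection $P=I-2uu^\intercal$ with $Pe_{j_0}=\pm v$. Then $1-\langle Pe_j,e_j\rangle^2\le4u_j^2$. As $e_j\otimes g$ ranges over the diagonalizing vectors of $A$ with $j\ne j_0$, the vectors $Pe_j\otimes g$ are orthonormal and lie in $v^\perp\otimes\mathbb R^d$.

If a unit vector $X$ has squared inner product $1-s$ with $e_j\otimes g$, diagonality gives $|A(X)-A(e_j\otimes g)|\le2s\sqrt\Lambda$. Hence $|A(X)|^2\ge\lambda_j-4\Lambda s$. By (S.9), the values of $|\tilde A|^2$ at the vectors $\iota(Pe_j\otimes g)$ sum to at least
$$(1-t^2)^2\,d\,(W-17\Lambda).$$
Since $W\ge2^i$, this is at least $(1-\varepsilon)d(W+1)\ge(1-\varepsilon)V$ when $i$ is large and $t$ is small.

*The population.* Let $M_0=\dim E_0$. Embed $E$ isometrically in $L^2(\Omega)$ as a space of continuous functions, with $E_0\subseteq\mathcal S$ and $E\ominus E_0\subseteq\mathcal S^\perp$. Let $Z$ be a vector of independent uniform signs, and set
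$$U=\sum_j\langle Z,d_j\rangle\,\phi_j\otimes\phi_j .$$
Then $U$ is finitely diagonal, its total variance is $V$, and $F=|\tilde A|^2$ on $E$. The space $\mathcal S\ominus E_0$ is orthogonal to $E$, and the greedy values in $E_0$ are positive. Every greedy sequence therefore exhausts $E_0$ first and explains nothing afterwards. This proves parts 1 and 2.

The sample criterion on $E$ is $\tilde A^\intercal\widehat\Sigma\tilde A$, where $\widehat\Sigma$ is the sample second moment matrix of $Z$. Almost surely $\widehat\Sigma\to I$, with or without centering at the sample mean. The criterion then converges uniformly on the unit sphere. Since the population maximizers in $E_0$ are unique up to sign, the first $\dim E_0$ sample selections converge to them up to sign, by induction. The later ones eventually explain nothing, and the total sample variance converges to $V$. This proves part 3. ∎

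### S1.4 Proof of Theorem 2

Apply Theorem 1 with $\varepsilon'=\min(\varepsilon,c_*)/2$. Let $U'$ be the projection of $U$ onto $\mathcal S\otimes\mathcal S$, and put $V'=\mathbb E\|U'\|^2$. Part 1 gives $V'\ge(1-\varepsilon')V$. Hence $\mathbb E\|U'-U\|^2=V-V'\le\varepsilon V'$.

The criterion of $U'$ at $\xi$ equals $F$ at the projection of $\xi$ onto $E_0$. Its greedy sequences in $L^2(\Omega)$ therefore make the same selections in $E_0$ and explain nothing afterwards. The residual is at least $(c_*-\varepsilon')V\ge c_*V'/2$. ∎

### S1.5 Proof of Theorem 3

Assume $\pi>0$. Write $A(x,y)=\langle U,x\otimes y\rangle\in L^2(\mathbb P)$. This symmetric bilinear map has Hilbert–Schmidt norm $\sqrt V$. Let $\eta_1,\dots,\eta_K$ be the given functions, and put $d_k=A(\eta_k,\eta_k)$. Order them so that $\sigma_k=\|d_k\|$ is nonincreasing. Then $\sum_k\sigma_k^2=\pi V$.

Let $G=\sum_{k\le K}F(\xi_k)$ and $m=\lceil47/\pi\rceil$. Let $\eta_k'$ be the projection of $\eta_k$ onto the span of the first $\lfloor k/m\rfloor$ greedy functions, and put $\eta_k''=\eta_k-\eta_k'$. Then
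$$d_k=A(\eta_k'',\eta_k'')+2A(\eta_k',\eta_k)-A(\eta_k',\eta_k').\tag{S.10}$$
By (1), $\|A(\eta_k'',\eta_k'')\|^2\le F(\xi_{\lfloor k/m\rfloor+1})$. These terms sum to at most $mG$.

Bessel's inequality gives $\sum_{k\le l}\|\eta_k'\|^2\le l/m$ for every $l$. Summation by parts then gives $\Delta:=\sum_k\sigma_k^2\|\eta_k'\|^2\le\pi V/m$.

The tensor $\sum_kd_k\otimes\eta_k'\otimes\eta_k$ has squared norm $\Delta$. For $k\le l$ we have $\langle\eta_k',\eta_l'\rangle=\langle\eta_k',\eta_l\rangle$, so
$$\Big\|\sum_kd_k\otimes\eta_k'\otimes\eta_k'\Big\|^2\le2\sum_{k\le l}\sigma_k^2\langle\eta_k',\eta_l\rangle^2\le2\Delta .$$
Take the inner product of (S.10) with $d_k$ and sum over $k$. By the Cauchy–Schwarz inequality,
$$\pi V\le\sqrt{\pi V\,mG}+(2+\sqrt2)\sqrt{V\Delta}\le\sqrt{\pi V\,mG}+\tfrac12\pi V .$$
Since $m\le48/\pi$, we conclude that $G\ge\pi V/(4m)\ge\pi^2V/192$. ∎
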